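\documentclass[11pt,a4paper]{article}

\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,natbib,titlesec,hyperref}

\newcommand{\E}{{\rm E}\,}
\newcommand{\N}{{\rm N}}
\newcommand{\im}{{\rm i}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\half}{\tfrac12}
\newcommand{\eps}{\varepsilon}
\newcommand{\rootn}{\sqrt{n}}
\newcommand{\hatt}{\widehat}

\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf A short proof of the limit law for\\[0.2em]
variance estimators robust against jumps}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}
\small
{\sc Abstract.}
When a signal with occasional jumps is observed with noise, the noise level
$\sigma$ can be estimated by a scaled median, or another quantile, of the
absolute successive differences. \citet{CunenHjort26} found the normal limit
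distributions of these estimators, using empirical process theory for
dependent variables and a theorem on quantile processes. This note gives a
direct proof, about a page long. One Taylor expansion shows that each new
difference multiplies the relevant characteristic function by the same factor,
up to a third order error, and the result follows by iteration. There is no
blocking, no Bahadur representation and no tightness argument, and no central
limit theorem is assumed. The proof also covers $o(\rootn)$ jumps of arbitrary
size, and non-normal errors. The process versions of the result follow with
the help of the ordinary Donsker theorem.

\smallskip\noindent
{\it Key words:} characteristic functions, one-dependence,
robust scale estimation, sample quantiles, signal with jumps
\end{quote}

\section{Introduction}
\label{section:intro}

Consider a series of measurements, such as the fluorescence at one pixel
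followed over time, where the noise level stays fixed while the mean now and
then shifts abruptly. How precisely can the noise level be assessed without
first locating the shifts? A simple model for such data is
\begin{equation}
y_k=\mu_k+\sigma\eps_k\quad\text{for }k=1,\ldots,n,
\label{eq:model}
\end{equation}
with independent standard normal $\eps_k$ and piecewise constant $\mu_k$.
Differencing removes most of the signal. This is exploited in
\citet{vonNeumann41}, and in the robust M-estimators of scale of
\citet*{Ghement08}.

Our concern is with estimators built from $w_k=|y_{k+1}-y_k|$, for
$k=1,\ldots,n-1$. \citet{Wang19} use a multiple of their median in software
for calcium imaging. \citet{CunenHjort26} study the family
\begin{equation}
\hatt\sigma_p=Q_p/c_p,
\label{eq:estimator}
\end{equation}
where $Q_p$ is the sample $p$ quantile of the $w_k$ and $c_p$ is the constant
giving consistency. Their main result is the normal limit of
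$\rootn(\hatt\sigma_p-\sigma)$, restated as (\ref{eq:main}) below. The
obstacle is that neighbouring $w_k$ are dependent. They overcome it with the
empirical process theorem for mixing sequences in
\citet[Theorem~22.1]{Billingsley68}, and pass to quantiles via
\citet{DossGill92}.

The result can also be reached from the literature on $m$-dependent sequences.
\citet{Sen68} establishes a Bahadur representation for their quantiles, and
then applies the central limit theorem of \citet{HoeffdingRobbins48}. The
shortest route we know of replaces Sen's representation by the weaker one of
\citet{Ghosh71}. That route needs a variance bound for increments of the
empirical distribution function, and Ghosh's lemma to turn this bound into the
representation. It then needs the Hoeffding--Robbins argument, which cuts the
sum into blocks, shows the gaps to be negligible, and applies a central limit
theorem to the blocks. One may avoid the representation by quoting a theorem
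for dependent triangular arrays, such as that of \citet{Orey58} or
\citet{Janson21}, but the work then lies in that theorem. Janson's proof, for
example, goes through a martingale approximation and the martingale central
limit theorem.

In this note these steps are replaced by the single recursion
(\ref{eq:recursion}), which is proved in a few lines. The only limit theorem
behind it that we need is L\'evy's continuity theorem, along with Slutsky's
lemma. The ideas involved have clear ancestors. Rewriting a quantile event as
an event for a count is classical; see \citet[Section~2.3.3]{Serfling80}, and
\citet{LahiriSun09} for dependent data. Expanding one summand at a time, and
stepping back to gain independence, is the idea of the dependent Lindeberg
method of \citet{Rio97}, \citet{NeumannPaparoditis08} and \citet{Neumann13},
who work with smooth test functions and Gaussian comparison variables. The
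characteristic function version in \citet{Bardet08} is combined with blocking
when applied to sample means. Closest to (\ref{eq:recursion}) is
\citet{Heinrich82}, who studies ratios of successive characteristic functions
of one-dependent sums through an exact expansion. Our recursion can be viewed
as a second order version of this, with no division and hence no need to keep
the characteristic functions away from zero. We claim no new central limit
theorem; the contribution is a complete proof reduced to this one calculation.

Section~\ref{section:main} contains the entire proof of the main result, for
the median and for every other quantile. Section~\ref{section:process} is a
supplement, recovering the process convergence statements of
\citet{CunenHjort26}. Jumps and non-normal errors are treated in
Section~\ref{section:robust}.

\section{Limit distribution for the median and quantile estimators}
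\label{section:main}

Take the $\mu_k$ in (\ref{eq:model}) to be all equal, so that the $y_k$ are
i.i.d.~normal. With $\Gamma_1$ and $\gamma_1$ the distribution function and
density of the $\chi^2_1$, each $w_k/\sigma$ has distribution function
$G(t)=\Gamma_1(\half t^2)$ and density
$g(t)=\gamma_1(\half t^2)t=\pi^{-1/2}\exp(-t^2/4)$ on the positive half-line.
Put $c_p=G^{-1}(p)$, and write $G_n$ for the empirical distribution function
of $w_1,\ldots,w_{n-1}$. In (\ref{eq:estimator}) we allow any statistic $Q_p$
with $G_n(Q_p-)\le p\le G_n(Q_p)$. This includes $G_n^{-1}(p)$, and the usual
median for both odd and even sample sizes.

The result to be proved is that {\it for every $p\in(0,1)$,}
\begin{equation}
\rootn(\hatt\sigma_p-\sigma)\to_d\N(0,\sigma^2\tau_p^2),
\quad\text{\it where}\quad
\tau_p=\frac{\{p(1-p)+2(B_p-p^2)\}^{1/2}}{g(c_p)c_p}.
\label{eq:main}
\end{equation}
Here
\[
B_p=P(w_1\le\sigma c_p,\,w_2\le\sigma c_p)
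   =P(|N_1|\le c_p/\sqrt2,\,|N_2|\le c_p/\sqrt2),
\]
for standard normal $N_1,N_2$ with correlation $-\half$. This is (3.2) of
\citet{CunenHjort26}. The case $p=\half$ is their (2.3), with $c_p=0.9539$ and
$\tau_p=1.285$. For their recommended $p=0.75$ one has $\tau_p=1.049$ and
$c_p=\sqrt2\,\Phi^{-1}(0.875)=1.627$ (printed there as 1.629), with $\Phi$ the
standard normal distribution function.

By rescaling we may take $\sigma=1$. For a threshold $t$, let
$X_k=I(w_k\le t)-G(t)$ and
\[
v(t)=\E(X_2^2+2X_1X_2)
    =G(t)\{1-G(t)\}+2\{P(w_1\le t,w_2\le t)-G(t)^2\}.
\]
This function is continuous, and $\tau_p=v(c_p)^{1/2}/\{g(c_p)c_p\}$. Given
$y_2$, the variables $X_1,X_2$ are i.i.d., so $\E X_1X_2\ge0$. Hence
$v(t)\ge0$, and $v(c_p)\ge p(1-p)>0$. With $Z_n(t)=\rootn\{G_n(t)-G(t)\}$, all
we need is that
\begin{equation}
Z_n(t_n)\to_d\N(0,v(c_p))\quad\text{for each non-random sequence }t_n\to c_p.
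\label{eq:count}
\end{equation}
Indeed, fix $x$ and take $t_n=c_p(1+x/\rootn)$. The event
$\rootn(\hatt\sigma_p-1)\le x$ is the same as $Q_p\le t_n$, and by the
definition of $Q_p$,
\begin{equation}
P\{G_n(t_n)>p\}\le P(Q_p\le t_n)\le P\{G_n(t_n)\ge p\}.
\label{eq:sandwich}
\end{equation}
From (\ref{eq:count}) and $G'(c_p)=g(c_p)$,
\[
\rootn\{G_n(t_n)-p\}=Z_n(t_n)+\rootn\{G(t_n)-G(c_p)\}
   \to_d\N(g(c_p)c_px,\,v(c_p)).
\]
Both bounds in (\ref{eq:sandwich}) therefore tend to $\Phi(x/\tau_p)$, which
is (\ref{eq:main}).

We now prove (\ref{eq:count}). For any $t$ and real $\theta$, write $v=v(t)$
and
\[
U_k=\exp\{\im\theta(X_1+\cdots+X_k)\},\quad
\varphi_k=\E U_k,\quad
V_k=X_k^2+2X_{k-1}X_k,
\]
with $U_0=\varphi_0=1$. Since $|X_k|\le1$, we have $|U_k-U_{k-1}|\le|\theta|$
and $|V_k|\le3$. For $k\ge3$, a second order Taylor expansion gives
\begin{align*}
U_k-U_{k-1}
&=\{e^{\im\theta(X_{k-1}+X_k)}-e^{\im\theta X_{k-1}}\}\,U_{k-2}\\
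&=\im\theta X_kU_{k-2}-\half\theta^2V_kU_{k-2}+r_k,
\end{align*}
where $|r_k|\le\frac16(2^3+1)|\theta|^3=\frac32|\theta|^3$. Now take
expectations, noting that $U_j$ involves only $y_1,\ldots,y_{j+1}$. The first
term has mean zero, since $X_k$ is centred and independent of $U_{k-2}$. In the
second term, $V_k$ has mean $v$ and is independent of $U_{k-3}$, so
\[
|\E V_kU_{k-2}-v\varphi_{k-1}|
=|\E V_k(U_{k-2}-U_{k-3})+v(\varphi_{k-3}-\varphi_{k-1})|
\le3|\theta|+6|\theta|.
\]
This yields the recursion
\begin{equation}
|\varphi_k-(1-\half v\theta^2)\,\varphi_{k-1}|\le6|\theta|^3.
\label{eq:recursion}
\end{equation}
For $|\theta|\le1$ the factor $1-\half v\theta^2$ lies in $[-1,1]$, so the
errors at most add up under iteration. Starting from
$|\varphi_2-1|\le2|\theta|$, we reach
\begin{equation}
|\varphi_{n-1}-(1-\half v\theta^2)^{n-3}|\le6n|\theta|^3+2|\theta|,
\label{eq:iterated}
\end{equation}
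whatever the value of $t$. Choose $t=t_n$ and $\theta=u\rootn/(n-1)$, with $u$
fixed. Then $\varphi_{n-1}=\E\exp\{\im uZ_n(t_n)\}$, the bound in
(\ref{eq:iterated}) tends to zero, and the power tends to
$\exp\{-\half v(c_p)u^2\}$. L\'evy's continuity theorem gives
(\ref{eq:count}), and the proof of (\ref{eq:main}) is complete.

\section{A more general result, for all quantile levels jointly}
\label{section:process}

\citet{CunenHjort26} arrive at (\ref{eq:main}) by way of two process limits,
their (2.4) and (2.5). These were not needed above, but they too can be had
without any process theory for dependent variables. Keep $\sigma=1$, and regard
$Z_n$ as an element of $D[0,1]$ through $p\mapsto Z_n(c_p)$, with value zero at
both ends. We show that {\it $Z_n\to_dZ$, a continuous zero-mean normal process
with covariance function}
\[
K(s,t)=G(\min(s,t))-G(s)G(t)+2\{P(w_1\le s,w_2\le t)-G(s)G(t)\},
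\]
{\it and that, for each $b<1$,}
\begin{equation}
\sup_{0<p\le b}\Bigl|\rootn(Q_p-c_p)+\frac{Z_n(c_p)}{g(c_p)}\Bigr|\to_\pr0.
\label{eq:quantileprocess}
\end{equation}
Thus the quantile process converges on $(0,b]$ to $-Z(c_p)/g(c_p)$. Some
restriction at the upper end is unavoidable, as $c_p\to\infty$ when $p\to1$
while $Q_p$ stays bounded.

The derivation of (\ref{eq:iterated}) used only that $X_k$ is a fixed centred
function of $w_k$, with $|X_k|\le1$. It therefore applies to
$X_k=\sum_ja_j\{I(w_k\le t_j)-G(t_j)\}$, for any finite set of thresholds and
any weights with $\sum_j|a_j|\le1$. In that case
$v=\sum_{j,l}a_ja_lK(t_j,t_l)$, where $K$ is symmetric because $(w_1,w_2)$ and
$(w_2,w_1)$ have the same distribution. The Cram\'er--Wold device gives
convergence of the finite-dimensional distributions.

For tightness, split the differences by parity, as in the treatment of
$m$-dependent sums in \citet{Hoeffding63}. The sample $w_1,w_3,\ldots$ is
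i.i.d., and so is $w_2,w_4,\ldots$. If these have sizes $n',n''$ and empirical
processes $Z_n',Z_n''$, then
\[
Z_n=\frac{\sqrt{nn'}}{n-1}\,Z_n'+\frac{\sqrt{nn''}}{n-1}\,Z_n'',
\]
with both coefficients tending to $1/\sqrt2$. Donsker's theorem
\citep[Theorem~16.4]{Billingsley68} says that the empirical process of an
i.i.d.~uniform sample converges to the Brownian bridge, which has continuous
paths. So each of $Z_n'$ and $Z_n''$ has the property
\begin{equation}
\lim_{\delta\to0}\limsup_{n\to\infty}
P\Bigl\{\sup_{|G(s)-G(t)|\le\delta}|Z_n(s)-Z_n(t)|>\eta\Bigr\}=0
\quad\text{for all }\eta>0,
\label{eq:modulus}
\end{equation}
in place of $Z_n$. By the triangle inequality $Z_n$ has it too; the dependence
between the two halves plays no role. Together with $Z_n(0)=0$, property
(\ref{eq:modulus}) implies tightness, with continuous limits
\citep[Theorem~15.5]{Billingsley68}. Hence $Z_n\to_dZ$.

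For (\ref{eq:quantileprocess}) we use the familiar inversion argument of
\citet{Vervaat72}. With probability one the $w_k$ have no ties, so
$0\le G_n(Q_p)-p\le1/(n-1)$, and
\[
\rootn\{G(Q_p)-p\}=-Z_n(Q_p)+O(n^{-1/2})\quad\text{uniformly in }p.
\]
As $\sup_t|Z_n(t)|$ is bounded in probability, $\sup_p|G(Q_p)-p|\to_\pr0$. By
(\ref{eq:modulus}) we may then replace $Z_n(Q_p)$ by $Z_n(c_p)$, with an error
tending to zero in probability, uniformly in $p$. Finally, $G^{-1}$ has
derivative $1/g(c_p)$, which is uniformly continuous on $[0,(1+b)/2]$. The mean
value theorem applied to $Q_p-c_p=G^{-1}(G(Q_p))-G^{-1}(p)$ gives
(\ref{eq:quantileprocess}).

\section{Robustness against sudden jumps and non-normality}
\label{section:robust}

Return to (\ref{eq:model}), with means that may depend on $n$, and let $s_n$ be
the number of $k$ with $\mu_{k+1}\ne\mu_k$. {\it If $s_n/\rootn\to0$, all
results of Sections~\ref{section:main} and~\ref{section:process} continue to
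hold, regardless of the sizes and positions of the jumps.} To see this, take
$\sigma=1$, and let $Z_n^0$ be the process formed from the jump-free
differences $|\eps_{k+1}-\eps_k|$. These agree with the $w_k$ in all but $s_n$
places, so
\[
\sup_t|Z_n(t)-Z_n^0(t)|\le\rootn\,s_n/(n-1)\to0.
\]
Thus (\ref{eq:count}), (\ref{eq:modulus}) and $Z_n\to_dZ$ carry over from
$Z_n^0$ to $Z_n$. The steps from these to (\ref{eq:main}) and
(\ref{eq:quantileprocess}) are unchanged, there still being no ties.

Normality entered Section~\ref{section:main} only through the explicit forms of
$G$ and $B_p$. Let the $\eps_k$ instead be i.i.d.~from any distribution, with
$G$ the distribution function of $|\eps_2-\eps_1|$. {\it If $G(c_p)=p$, and $G$
has a positive derivative $g(c_p)$ at $c_p$, then (\ref{eq:main}) holds with
$B_p=P(|\eps_2-\eps_1|\le c_p,\,|\eps_3-\eps_2|\le c_p)$, again allowing
$o(\rootn)$ jumps.} The proof is the same. It requires $v(t)$ to be continuous
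only at $c_p$, and this holds since $P(w_1\le t,w_2\le t)$ changes by at most
twice as much as $G(t)$ when $t$ moves. No moment conditions are involved. The
divisor $c_p$ in (\ref{eq:estimator}) must now be the quantile of the actual
$G$, however; with the normal theory constant, the estimator converges to a
multiple of $\sigma$ that in general differs from $\sigma$.

\end{document}
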